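# The Random Hierarchy Model at Large Depth: Vanishing Correlations and the Role of Weight Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Random Hierarchy Model, one of $v$ class labels generates an input of dimension $d=s^L$ through $L$ levels of random rules, with $v$ features per level and $m$ synonyms per feature. Deep networks have been observed to learn it from about $vm^L$ examples, the number at which correlations between patches and label become detectable. This number is polynomial in $d$ when $L$ grows at fixed $v,m,s$. We prove that the correlations do not survive this limit. Unless $m=1$ or $(v,m)=(2,2^{s-1}-1)$, the label of a typical instance is exactly independent of every set of $d^{\gamma-o(1)}$ input features, with $\gamma>0$.

We then study gradient descent with clipping and added Gaussian noise. On the population loss, fully-connected networks need superpolynomial training cost whenever $s=2$ and $m\ge2$. In the maximal case $m=v^{s-1}$ with $v\geq3$, networks without weight sharing in their first layer need cost $\exp(d^{\gamma-o(1)})$. In contrast, a constant-width convolutional network, trained on a bounded version of the cross-entropy, learns *every* instance to any fixed accuracy from $O(\log d)$ examples in $d^{O(1)}$ steps. This sample size is of optimal order in the maximal case.

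These effects are asymptotic. For $s=2$ and $m=v$, correlations persist up to depth $e^{\Theta(v^2)}$, and for prime $v$ the polynomial cost must have degree $\Omega(v^2\log v)$.

---

Neural networks learn many high-dimensional tasks from far fewer data than a generic task would require. A common explanation is that natural data are built hierarchically, and that a deep network can undo the construction one level at a time. Cagnetta, Petrini, Tomasini, Favero and Wyart [1] made this explanation quantitative with the Random Hierarchy Model (RHM). In their experiments, deep networks learn an RHM with $n_c$ classes from

$$P^*\simeq n_c\,m^L=n_c\,d^{\,\ln m/\ln s}\tag{1}$$

examples. They derived the same scale, for large $m$ and $n_c$, as the point where the correlations between an input patch and the label exceed the sampling noise.

Three further findings complete their picture. Fully-connected networks are only polynomially less efficient than convolutional ones. Clustering improves Eq. (1) by a factor $\sqrt{n_c}$, and whether end-to-end training can do as well was left open. Finally, when the correlations are removed by design, even convolutional networks fail in the experiments.

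Equation (1) is a power of $d$ when the depth grows and the other parameters stay fixed. In this paper, we determine how far it can be improved in that limit, and how much of the accompanying picture remains valid. We first show that the correlations vanish identically, for all parameters outside two explicit families (Sec. II). The cause is a positive density of exceptional levels, whose effects multiply.

We then turn to learning by noisy gradient descent (Sec. III). Without weight sharing, and in the parameter ranges of Theorem 3, polynomial training cost does not suffice on the population loss. With weight sharing, $O(\log d)$ examples and polynomial cost suffice for every choice of rules, including uncorrelated ones. In the maximal case, no algorithm learns from $o(\log d)$ examples.

Our results do not contradict the experiments of Ref. [1], which use small $L$, or its calculation, which takes $m$ large first. Our training algorithm also differs from the stochastic gradient descent used there, and the exponent in our bound on its running time is large.

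### A. Relationship to earlier work

Hierarchical generative models were proposed as a setting for deep learning in Refs. [2,3]. Ren, Dandi, Krzakala and Lee [4] proved that layerwise training learns a non-degenerate RHM from $m^{(1+o(1))L}$ examples. Their network represents a patch by its conditional class probabilities, which become constant in our limit. Korchinski, Favero and Wyart [5] recover the hidden levels from $\tilde O(vm^3)$ inputs, for balanced and separated rules whose density $m/v^{s-1}$ is bounded away from one. Their method uses correlations within the input, which are absent in the maximal case. Our upper bound requires neither kind of correlation.

Exact independence from small sets of inputs is known in cryptography as correlation immunity [6]. Koehler and Mossel [7] obtained it on trees for broadcast channels whose second eigenvalue vanishes, and the multiplication argument of Lemma 1 follows the same idea. Our contribution here is to show that random rules produce the effect, to identify all parameters for which they do, and to locate its onset for $s=2$, $m=v$.

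Convolutional and fully-connected networks have been separated in sample complexity [8] and in training time [9]. Wang and Wu [10] isolated the effect of weight sharing on sample complexity, with a gap between polylogarithmic and linear in $d$. The closest separation in training time is due to Shalev-Shwartz, Shamir and Shammah [11], where a shared filter exploits a low-frequency component of the target. Our separation holds for targets with no such component.

Our lower bounds compare the training trajectory with one driven by uninformative data. This method is due to Abbe and Sandon [12], and Abbe and Boix-Adserà [13] combined it with the symmetries of the network. Our upper bound builds on two known principles: Langevin dynamics equilibrates in a time exponential in the number of parameters [14], and a large prior volume of solutions implies generalization [15].

## I. The Model and Its Correlation Order

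Fix integers $v,s\ge2$ and $1\le m\le v^{s-1}$, and take $n_c=v$ classes. A *rule set* assigns $m$ tuples in $[v]^s$ to each of $v$ features, with no tuple used twice. An instance of depth $L$ is a sequence of $L$ rule sets, one per level. In the RHM they are independent and uniformly random.

To generate a datum, draw a uniform label $\alpha\in[v]$ and replace it by one of its $m$ tuples, chosen uniformly. Replace each resulting feature independently in the same way, using the next rule set. After $L$ levels one obtains an input $x\in[v]^d$, which determines $\alpha$. In the *maximal case* $m=v^{s-1}$ every tuple is used and $x$ is uniform on $[v]^d$.

We define the *correlation order* $k$ of an instance as the smallest number of input positions whose joint distribution is not the same for all classes. The mechanism of Ref. [1] uses patches of $s$ positions, so it requires $k\le s$.

Unless stated otherwise, limits are taken as $L\to\infty$, and constants may depend on $v,m,s$.

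## II. Correlations Vanish at Large Depth

**Theorem 1.** *There is a deterministic exponent $\gamma=\gamma(v,m,s)$ such that $\ln k/\ln d\to\gamma$ in probability. It is positive unless $m=1$ or $(v,m)=(2,2^{s-1}-1)$. In those two cases $k=1$ for every instance.*

Call a sequence of rule sets *screening* if its correlation order is at least two. The proof, given in Appendix B, constructs a screening sequence of length $v-1$. This sequence recurs with positive density among the levels of a random instance, and each occurrence multiplies a lower bound on $k$ by two.

The case $v=m=s=2$ can be solved by hand. Four of the six rule sets make the parent a copy of one child, and two make it the parity of both, in each case up to negation. The label is therefore a parity of $2^{L/3+o(L)}$ inputs, and $\gamma=1/3$.

Once $k>s$, the probability of each class given any patch is exactly $1/v$. No training set, however large, then allows synonyms to be identified from these probabilities. The mean square signal computed in Ref. [1] is an average over rules, and in our limit it comes entirely from rare instances.

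*Onset of the effect.* Screening becomes rare as the vocabulary grows. The next result gives the depth at which it first appears, up to a constant in the exponent.

**Theorem 2.** *For $s=2$, $m=v\ge4$ and every $L$,*

$$1-\big(1-e^{-2v^2}\big)^L\;\le\;\Pr\{k>1\}\;\le\;L\,e^{-v^2/32+O(v\ln v)},$$

*with an absolute implied constant.*

The lower bound comes from a single level whose rules form a Latin square. The upper bound shows that no combination of levels destroys the correlations much sooner. Thus, in this case, the vocabulary needed to preserve correlations at dimension $d$ is of order $\sqrt{\ln\ln d}$.

## III. Sample Complexity and Training Cost of Deep Networks

Theorem 1 raises the following question.

> **Q:** *Can gradient descent learn the hierarchy once the correlations are gone, and from how many data?*

We train on $P$ independent examples with the update

$$\theta_{t+1}=(1-\lambda)\,\theta_t-\eta\,\big(\hat g(\theta_t)+\tau\xi_t\big),\qquad t=0,\dots,T-1.\tag{2}$$

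Here $\hat g$ is the training-set average of the per-example gradients, each clipped to norm at most $R$, and the $\xi_t$ are independent standard Gaussian vectors. The case $P=\infty$ is descent on the population loss.

We measure the *cost* of training by $\mathcal C=TR^2/\tau^2$, the number of steps times the squared precision of each step. Our lower bounds are expressed through

$$\Phi(\Delta)=\sqrt\Delta+\tfrac12\sqrt{\mathcal C\,(\Delta+1/P)}.$$

If the accuracy is at most $1/v+\Phi(\Delta)$ with $\Delta$ small, then beating chance by a constant requires $\mathcal C\gtrsim\min(P,1/\Delta)$. *Mean accuracy* denotes the test accuracy averaged over the training set and the randomness of training.

### A. Lower Bounds Without Weight Sharing

Call a network *untied* if its first-layer neurons have separate, identically distributed and independently initialized weights (Appendix A). Its later layers and its loss are arbitrary. Locally-connected and fully-connected networks of any depth and width are untied.

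**Theorem 3.**

*(a) Let $m=v^{s-1}$ and $v\ge3$. On an instance of correlation order $k$, an untied network trained by Eq. (2) has mean accuracy at most*

$$\frac1v+\min\Big\{\Phi(\Delta),\sqrt{v^P\Delta}\Big\},\qquad \Delta=(v-1)^{1-k}.$$

*For a typical instance, $\Delta=\exp(-d^{\gamma+o(1)})$.*

*(b) Let $s=2$ and $2\le m\le v$. There is $c>0$ such that, with probability $1-o(1)$ over the rules, every fully-connected network trained by Eq. (2) has mean accuracy at most*

$$\frac1v+o(1)+\Phi\big(d^{-(\ln d)^c}\big).$$

Part (b) needs more than Theorem 1, because for $m<v$ the input has correlations of its own that a network might exploit. In Appendix C we show that a typical instance contains a stretch of $\Theta(\ln L)$ levels that defeats this strategy as well.

The bounds involving $\Phi$ are informative when $P\gg\mathcal C$. They do not cover noise so weak that individual examples can be resolved. In that regime we obtain only the second bound of part (a), which requires $P=\Omega(k)$ and also holds without noise.

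### B. Logarithmic Sample Complexity With Weight Sharing

We now consider the convolutional network (CNN) of Ref. [1], with $L$ hidden ReLU layers of width $H$ and nonoverlapping filters of size $s$. All parameters start as independent standard Gaussians and are trained together. The loss is the cross-entropy with an arbitrary fixed offset $\delta\in(0,1]$,

$$\mathcal L(\theta;x,\alpha)=\ln\frac{1+\delta}{p_\theta(\alpha|x)+\delta},\tag{3}$$

where $p_\theta$ is the softmax output.

**Theorem 4.** *Fix $v,m,s$, a width $H\ge2vm$, an offset $\delta$ and $\epsilon\in(0,1)$. There is a constant $C$ such that, for each $L$, one can choose the hyperparameters of Eq. (2), with $T,R,1/\tau\le d^{C}$, so that the following holds. For every instance of depth $L$ and every $P\ge C\ln d$, the trained CNN has test error at most $\epsilon$ with probability at least $1-\epsilon$.*

The mechanism is a noise-driven search of parameter space. Weight sharing leaves only $O(L)$ parameters. Moreover, there are solutions in which each layer corrects the errors of the previous one, so that each parameter needs a precision independent of $L$. These solutions have probability $e^{-O(L)}=d^{-O(1)}$ under the initial distribution. In Appendix D we show that Eq. (2) reaches, in polynomial time, an equilibrium that concentrates on networks with small test error.

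*Learning without correlations.* Take $s=2$ and $m=v\ge3$, and let every rule set be a Latin square. This gives an uncorrelated model of the kind considered in Ref. [1], with $k=d$. By Theorem 4, the CNN learns it at polynomial cost. By Theorem 3(a), untying only the first layer raises the cost on the population loss to $\Omega((v-1)^{d})$. Correlations are therefore not necessary for polynomial-time learning by noisy gradient descent, and weight sharing alone can give an exponential advantage.

### C. Limits to Further Improvement

The logarithmic sample size cannot be reduced, and a large exponent in the cost cannot be avoided.

**Theorem 5.**

*(a) In the maximal case there is $c>0$ such that every algorithm using $P\le c\ln d$ examples has mean accuracy at most $1/v+o(1)$, on average over the rules.*

*(b) Let $s=2$, let $m=v$ be prime, and set $N_v=(v^2)!/(v!)^{v+1}$. For $L$ large enough and any network trained by Eq. (2), there is an instance on which the mean accuracy is at most $1/v+\Phi\big(2vN_v^{-\lfloor L/4\rfloor}\big)$.*

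By part (b), a network that learns all instances from the population loss has cost $\Omega(d^{\frac14\log_2N_v})$. For large $v$, $\log_2N_v\sim v^2\log_2v$. This matches exhaustive search over the instances up to a constant factor in the exponent.

## IV. Conclusion

The limits of large vocabulary and large depth do not commute in the Random Hierarchy Model. At fixed vocabulary, the correlations behind Eq. (1) eventually vanish, apart from two exceptional families of parameters. In the maximal case with $v\ge3$, noisy descent on the population loss then has stretched-exponential cost without weight sharing. With weight sharing it has polynomial cost, and its sample complexity is $\Theta(\log d)$.

Several questions remain. We have computed a positive $\gamma$ only for $v=m=s=2$, and Theorem 2 leaves the constant in the onset depth undetermined. We also do not know whether convolutional networks can attain the logarithmic sample size through minibatch noise alone.

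## Appendix A: Methods

Inputs are one-hot encoded, with $v$ channels per position. Training examples are drawn with replacement. Gradients are computed by backpropagation, with any fixed convention at the kink of the ReLU. We write $G(\theta;x,\alpha)$ for the per-example gradient, rescaled to norm $R$ if its norm exceeds $R$.

Layer $l$ of the CNN maps the concatenated activations $z$ of $s$ sibling positions to

$$\mathrm{ReLU}\big(d_{\rm in}^{-1/2}W_lz+b_l\big)\in\mathbb R^H,$$

where $d_{\rm in}$ is the dimension of $z$. The same $W_l,b_l$ are used at all positions. The logits are $H^{-1}Az$, with $z$ the output of layer $L$, and the prediction is a class with the largest logit.

In an untied network, the input enters only through a first linear layer. Each neuron of that layer reads some set of positions and has its own weight for every channel of those positions. These weights are initialized i.i.d., independently of the other parameters. The network is *fully connected* if every such neuron reads all positions.

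Throughout the appendices, $q>0$ denotes the probability that a level of the RHM equals a specified rule set. It does not depend on $L$.

## Appendix B: Statistics of the Correlation Order

### 1. Existence of the exponent

**Lemma 1.** *Placing an instance of order $k'$ above an instance of order $k''$ gives an instance of order at least $k'k''$.*

*Proof.* Take a set $S$ of fewer than $k'k''$ positions. Call a subtree of the lower instance heavy if it contains at least $k''$ positions of $S$. There are fewer than $k'$ heavy subtrees.

Given their root features, the subtrees are independent. In a subtree that is not heavy, the law of the positions in $S$ does not depend on the root feature. The law of $x_S$ is therefore determined by the joint law of the roots of the heavy subtrees, which is the same for all classes. ∎

Let $k_L$ be the order at depth $L$, and set $\gamma=\sup_b\mathbb E[\log_sk_b]/b\in[0,1]$. Cut the levels into blocks of length $b$. Lemma 1 and the law of large numbers give, for every $\varepsilon>0$ and a suitable $b$,

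$$\Pr\{L^{-1}\log_sk_L<\gamma-\varepsilon\}\to0.$$

The variable $L^{-1}\log_sk_L$ is nonnegative and has mean at most $\gamma$, so it converges to $\gamma$ in probability. By definition, $\gamma>0$ if and only if a screening sequence exists.

### 2. Construction of a screening sequence

**Lemma 2.** *Let $2\le w\le v$ and $2\le n\le v$. One can give $n$ pairs in $[v]^2$ to each of the parents $1,\dots,w$, with all pairs distinct, so that in each of the two positions every symbol $b\ge w$ occurs equally often for all these parents.*

*Proof.* There are three cases.

- If $n\ge w$, give parent $a$ the pairs $(r,r+a)$ for $r\in[n]$, with addition modulo $n$. Each symbol of $[n]$ then occurs once in each position.
- If $n\le w-2$, then $wn\le(w-1)^2$, so all pairs can be taken from $[w-1]^2$.
- If $n=w-1$, give $(w,a)$ and $(a,w)$ to each parent $a<w$, and give $(w,w)$ to parent $w$. Take the remaining $w^2-3w+1\le(w-1)^2$ pairs from $[w-1]^2$. The symbol $w$ occurs once in each position for every parent. ∎

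Let $v\ge3$ and $m\ge2$. Write $m$ as a sum of $p=\lceil m/v\rceil\le v^{s-2}$ integers between $2$ and $v$. This is possible because, for $p\ge2$, we have $m\ge(p-1)v+1\ge2p$.

Fix $w$ and apply Lemma 2 to each summand. Complete the pairs to $s$-tuples, using a different suffix in $[v]^{s-2}$ for each summand. Give arbitrary unused tuples to the parents $a>w$, and call the resulting rule set $\mathsf R_w$. In every position, each symbol $b\ge w$ occurs equally often for all parents $a\le w$.

Stack $\mathsf R_v,\mathsf R_{v-1},\dots,\mathsf R_2$ from top to bottom. Fix two classes and a path from the root to a leaf. At each node of the path, let $\zeta\in\mathbb R^v$ be the difference between the laws of its feature under the two classes. The entries of $\zeta$ sum to zero. Moving to child $i$ replaces $\zeta$ by

$$\zeta'(b)=\frac1m\sum_aN_i(b;a)\,\zeta(a),\tag{B1}$$

where $N_i(b;a)$ counts the tuples of $a$ with $b$ in position $i$.

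If $\zeta$ is supported on $[w]$, then $\mathsf R_w$ gives a $\zeta'$ supported on $[w-1]$. At the leaf, $\zeta$ is supported on one symbol and sums to zero, so it vanishes. The sequence is screening.

### 3. Binary vocabularies and the exceptions

Let $v=2$, with symbols written $0,1$. One level is screening if its two parents have the same symbol counts in every position. For even $m$, give them $\{00,11\}$ and $\{01,10\}$, followed by each of $m/2$ distinct suffixes.

For odd $m$ with $3\le m\le2^{s-1}-3$, we have $s\ge4$. Begin with

$$\{1100,0010,0001\}\quad\text{and}\quad\{0011,1000,0100\},$$

padded with zeros. If $m\ge5$, add $\{0000,1111\}$ and $\{1010,0101\}$, padded likewise. The even construction, applied to tuples whose last $s-4$ entries are not all zero, supplies any further even number of tuples per parent up to $2^{s-1}-8$.

If $v=2$ and $m=2^{s-1}-1$, the two unused tuples differ in some position $i$. The used tuples then contain an odd number of ones in that position, so the two parents have different counts there. The map (B1) for child $i$ is thus invertible. Following such children from the root gives $k=1$.

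If $m=1$, each class generates a single input and these inputs are distinct, so again $k=1$. This completes the proof of Theorem 1. ∎

### 4. Onset depth

Let $s=2$ and $m=v$. A rule set is now a $v\times v$ table, listing the parent of each pair, in which each symbol appears $v$ times.

*Lower bound.* A Latin square is screening. There are at least $(v!)^{2v}/v^{v^2}$ Latin squares [16] and at most $v^{v^2}$ tables. Since $v!\ge(v/e)^v$, each level is Latin with probability at least $e^{-2v^2}$. By Lemma 1, one such level gives $k>1$.

*Upper bound.* Let $N_1,N_2$ be the matrices in Eq. (B1). Start from the space $W$ of zero-sum vectors, and replace $W$ by $N_1W+N_2W$ at each level. Then $k=1$ exactly when the final space is nonzero.

Set $r=\lfloor v/4\rfloor$. Each level is independent of the space it acts on. By a union bound over the first level at which the dimension drops below $r$, it suffices to prove

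$$\Pr\{\operatorname{rank}[N_1B,\,N_2B]<r\}\le e^{-v^2/32+O(v\ln v)}\tag{B2}$$

for every fixed $v\times r$ matrix $B$ of rank $r$.

We may take the entries of the table to be independent and uniform. Indeed, the balanced vector of symbol counts is the most likely of at most $(v^2+1)^v$ possibilities, so conditioning on it costs a factor $e^{O(v\ln v)}$.

Put $h=\lfloor v/2\rfloor$ and $n=v-h$, and condition on the upper-left $h\times h$ corner of the table. Row $b\le h$ of $[N_1B,N_2B]$ then depends only on the symbol counts in the last $n$ cells of row $b$ and of column $b$ of the table. These $h$ rows are independent. Each is the image of two multinomial vectors under a surjective affine map $\mathbb R^{2v}\to\mathbb R^{2r}$.

Each multinomial vector consists of independent Poisson variables of mean $n/v$, conditioned on an event of probability at least $1/(e\sqrt n)$. Such a Poisson variable has no atom larger than $e^{-1/2}$.

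For a row to lie in a fixed subspace of dimension less than $r$, the $2v$ counts must lie in an affine subspace of codimension greater than $r$. Some $r$ of the counts are then determined by the others, as in Odlyzko's argument [17]. This event has probability at most $e^2v\,e^{-r/2}$.

If the rank is below $r$, at least $h-r$ of the $h$ rows lie in the span of the preceding rows while that span has dimension below $r$. The probability is at most $2^h(e^2v\,e^{-r/2})^{h-r}$. This proves Eq. (B2) and Theorem 2. ∎

## Appendix C: Lower Bounds on Learning

### 1. Comparison with a reference task

A *task* is a distribution of $(x,\alpha)$. A random task $D$ has *alignment at most $\Delta$* with a fixed task $D_0$ if

$$\mathbb E\,\big\|\mathbb E_D\phi-\mathbb E_{D_0}\phi\big\|^2\le\Delta$$

for every vector-valued function $\phi$ with $\|\phi\|\le1$ pointwise.

**Lemma 3.** *Suppose this holds, and let $a_0$ be the best possible accuracy on $D_0$.*

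*(i) On average over $D$, a network trained by Eq. (2) has mean accuracy at most $a_0+\Phi(\Delta)$.*

*(ii) Suppose that $D_0$ is uniform, and that each $D$ has uniform inputs and deterministic labels. On average over $D$, every algorithm has mean accuracy at most $1/v+\sqrt{v^P\Delta}$.*

*Proof.* (i) Define a reference trajectory by replacing $\hat g$ with $g_0=\mathbb E_{D_0}G$ in Eq. (2). It is independent of $D$ and of the training set. Given these, the relative entropy of its law with respect to the law of the true trajectory is at most

$$\frac1{2\tau^2}\sum_t\mathbb E\,\|\hat g(\theta_t)-g_0(\theta_t)\|^2,$$

where $\theta_t$ follows the reference trajectory.

At fixed $\theta$, the average of the squared norm over $D$ and the training set is at most $R^2(\Delta+1/P)$. By Pinsker's inequality, the mean total variation distance between the trajectories is at most $\frac12\sqrt{\mathcal C(\Delta+1/P)}$.

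The reference output is independent of $D$. Taking $\phi$ to be the indicator that it predicts correctly, its mean accuracy on $D$ is at most $a_0+\sqrt\Delta$.

(ii) Fix the training inputs and the randomness of the algorithm, which are independent of $D$. There are at most $v^P$ possible output classifiers. For each, the excess accuracy over $1/v$ has mean square at most $\Delta$. The largest excess therefore has mean square at most $v^P\Delta$. ∎

In the setting of (ii), a task with label function $F$ has density $1+u$ with respect to $D_0$, where

$$u(x,\alpha)=v\,\mathbf 1\{F(x)=\alpha\}-1.$$

Summing over the components of $\phi$ shows that the alignment is at most the operator norm of $\mathbb E[u\otimes u]$ on $L^2(D_0)$. Also, $\|u\|^2=v-1$ and $\langle u,u'\rangle=v\Pr\{F=F'\}-1$.

*Symmetries.* Relabeling the $v$ symbols separately at each input position can be compensated, in an untied network, by permuting the first-layer weights. The initialization, clipping, weight decay and noise are invariant under this permutation. The mean accuracy is thus the same on a task and on all its relabelings. For fully-connected networks the same holds for permutations of the positions. We may therefore apply Lemma 3 to a randomly transformed copy of a fixed instance.

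### 2. Untied networks in the maximal case

Write $L^2([v]^d)=\bigoplus_SV_S$. Here $V_S$ consists of the functions of $x_S$ whose average over each coordinate in $S$ is zero. The $V_S$ are pairwise non-isomorphic, absolutely irreducible representations of the relabeling group, of dimension $(v-1)^{|S|}$.

Fewer than $k$ positions are independent of the label, so $u_\alpha=u(\cdot,\alpha)$ has no component in $V_S$ for $|S|<k$. For a uniform relabeling $\pi$ and any real function $f$, Schur orthogonality gives

$$\mathbb E_\pi\langle f,u_\alpha\circ\pi\rangle^2=\sum_S\frac{\|f_S\|^2\,\|(u_\alpha)_S\|^2}{(v-1)^{|S|}}\le(v-1)^{1-k}\|f\|^2.$$

Jensen's inequality over $\alpha$ bounds the alignment by $(v-1)^{1-k}$. Lemma 3 now gives Theorem 3(a). ∎

### 3. Fully-connected networks for general $m$

Let $s=2$, name the features $0,\dots,v-1$, and put $M=\{0,\dots,m-1\}$. For $r\in M$, let $a\ominus r$ equal $a-r \bmod m$ if $a\in M$, and $a$ otherwise. Define three rule sets, with $r$ ranging over $M$:

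$$\mathsf X:a\mapsto(r,\,a\ominus r),\qquad \mathsf W:a\mapsto\big(r,\,(a\ominus r)+1\bmod v\big),\qquad \mathsf D:a\mapsto(r,\,a).$$

In each, the second entry is a bijective function of $a$ at fixed $r$, so no pair is used twice.

*A special stretch of levels.* Let $j=\lfloor c_1\ln L\rfloor$, with $c_1>0$ small enough that $q^{2j+1}\ge L^{-1/2}$ for large $L$. Cut the lower half of the levels into windows of length $2j+1$. With probability $1-o(1)$, some window reads $\mathsf W^j\mathsf X^j\mathsf D$ from top to bottom. Take the lowest one. The levels above it remain independent and uniform.

There are $n\ge\sqrt d$ nodes at the top of $\mathsf X^j$. Each generates a group of $K=2^j$ features, which we call its *shares*.

- If the node has feature $a\in M$, its shares are uniform on $M^K$ subject to summing to $a$ modulo $m$.
- Otherwise, its last share equals $a$ and the others are independent and uniform on $M$.

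The level $\mathsf D$ copies each share and adds next to it an independent uniform element of $M$, which we call a *dummy*.

Call the dummies and the first $K-1$ shares of each group *mobile*. Let $D$ be the task obtained by applying a uniformly random permutation to the subtrees below the mobile features. Let $D_0$ be the task obtained by replacing all mobile features with fresh uniform elements of $M$. Then $D_0$ does not depend on the permutation.

*Alignment.* Below the window, all features are expanded independently by the same rules. By taking conditional expectations, we may treat $\phi$ as a function of the label and of the features at the bottom of the window.

Let $D^{(i)}$ be the version of $D$ in which the mobile shares of the first $i$ groups are refreshed. Thus $D^{(0)}=D$ and $D^{(n)}=D_0$. To compare $D^{(i-1)}$ with $D^{(i)}$, condition on where the permutation sends the mobile shares of all groups other than $i$.

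There remain $nK+K-1$ mobile positions. Under $D^{(i)}$ their features $w_p$ are uniform on $M$ and independent of each other and of everything else. The mobile shares of group $i$ occupy a uniformly random subset $S$ of $K-1$ of these positions, and $D^{(i)}$ does not depend on $S$.

Let $a$ be the feature that generates group $i$, and let $z$ be its last share. Including $a$ among the variables, $D^{(i-1)}$ has density $1+u_S$ with respect to $D^{(i)}$, where

$$u_S=\mathbf 1\{a\in M\}\Big(m\,\mathbf 1\Big\{z+\sum_{p\in S}w_p\equiv a \bmod m\Big\}-1\Big).$$

These functions have squared norm at most $m$. They are orthogonal, as is seen by averaging over one $w_p$ with $p\in S\setminus S'$. Bessel's inequality gives

$$\mathbb E_S\big\|\mathbb E_{D^{(i)}}[u_S\phi]\big\|^2\le m\binom{nK+K-1}{K-1}^{-1}\le m\,n^{1-K}.$$

By the triangle inequality over the $n$ steps, the alignment is at most $m\,n^{3-K}$. Since $K=L^{\Omega(1)}$ and $n\ge\sqrt d$, this is at most $d^{-(\ln d)^c}$ for some $c>0$ and large $L$.

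*The reference task is uninformative.* Under $D_0$, only the last shares can carry information about the label. Let $\Gamma_i(a)$ be their joint law below a node with feature $a$ that lies $i$ levels above the top of $\mathsf X^j$. The law $\Gamma_0(a)$ is the same for all $a\in M$.

Let $Q$ be the transition matrix from parent to right child under $\mathsf W$. Its rows indexed by $M$ are equal, and the left child always lies in $M$. By induction for $i<j$,

$$\Gamma_{i+1}(a)=\Gamma_i(0)\otimes\sum_bQ(a,b)\,\Gamma_i(b),$$

and this law is again the same for all $a\in M$. Hence $\Gamma_j(a)$ depends on $a$ only through $Q^j(a,\cdot)$.

The chain $Q$ moves from $M$ to a uniform element of $\{1,\dots,m\}$, and from $a\notin M$ to $a+1$, both modulo $v$. It is irreducible and $Q(1,1)>0$. The rows of $Q^j$ therefore share a common part of mass $1-2^{-y_0}$, for some $y_0=\Omega(j)$. We may accordingly mark each node at the top of the window *open*, independently with probability $2^{-y_0}$, so that the observations below a closed node do not depend on its feature.

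Cut the higher levels, from the bottom up, into blocks of length $b=v-1$, the last possibly shorter. Each full block equals the screening sequence of Appendix B with probability $q^b$. Declare a node at the top of a block open if at least one of its descendants at the bottom of the block is open. For a block equal to the screening sequence, require at least two. Given the marks, it remains true that the observations below a closed node do not depend on its feature.

If nodes at the bottom of a block are open with probability at most $2^{-y}$, the same holds at its top with $y$ replaced by $y-b$, or by $2(y-b)$ for a screening block. Extend the sequence of blocks indefinitely, and let $J_1,J_2,\dots$ be the waiting times between screening blocks. Iterating the recursion shows that $y$ never falls below

$$y_0-b\sum_{i\ge1}2^{1-i}J_i,$$

provided this quantity is positive. The subtracted term has the finite mean $2bq^{-b}$. By Markov's inequality it is at most $y_0/2$ with probability $1-o(1)$.

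On that event the root is open with probability at most $2^{-y_0/2}=o(1)$, so $a_0\le1/v+o(1)$. Lemma 3(i) gives Theorem 3(b). ∎

### 4. Bounds for arbitrary architectures

*Proof of Theorem 5(a).* Draw two independent maximal instances and evaluate both on the same uniform input. At each level, with probability $q^2$, the first instance sets each parent equal to its first child and the second sets it equal to its second child. The two sequences of parents then depend on disjoint sets of inputs. The labels are consequently independent, and $\langle u,u'\rangle=0$.

Bounding the operator norm by the Hilbert–Schmidt norm, the alignment is at most

$$\big(\mathbb E\langle u,u'\rangle^2\big)^{1/2}\le v(1-q^2)^{L/2}.$$

Lemma 3(ii) gives the claim for small enough $c$. ∎

*Proof of Theorem 5(b).* Choose one rule set for each of the $N_v$ partitions of $[v]^2$ into $v$ classes of equal size. In the lowest $2\lfloor L/4\rfloor$ levels, alternate from the bottom between a freely chosen such rule set and addition modulo $v$. Use addition at all higher levels. This gives $N=N_v^{\lfloor L/4\rfloor}$ instances.

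Evaluate two of them on the same uniform input, and consider the two features $(a,a')$ at a node. Their maximal correlation is the largest value of $\mathbb E[f(a)f'(a')]$ over functions of zero mean and unit variance.

At the lowest level where the instances differ, some value $a$ occurs together with two distinct values $a',a''$. Suppose the maximal correlation were one after the next addition. There would be nonconstant $f,f'$ with $f(a_1+a_2)=f'(a_1'+a_2')$ almost surely. This forces $f'(a'+t)=f'(a''+t)$ for all $t$, so $f'$ is constant because $v$ is prime, a contradiction. There are finitely many pairs of partitions, so the maximal correlation at this level is at most some $\rho_v<1$.

Maximal correlation does not increase on taking independent copies of a pair [18], or on applying functions. It therefore stays at most $\rho_v$ at the higher levels.

The two labels are the sums of the first and of the second entries of $n\ge\sqrt d$ independent such pairs. A zero-mean function of a sum has zero average over each summand. It thus lies in the $n$-fold tensor power of the zero-mean functions, where the conditional expectation operator has norm at most $\rho_v^n$. Hence $|\langle u,u'\rangle|\le v\rho_v^{\sqrt d}$.

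Bounding the Gram matrix by its row sums, a uniformly chosen instance has alignment at most $v(1/N+\rho_v^{\sqrt d})$. This is at most $2v/N$ for large $L$, and Lemma 3(i) concludes the proof. ∎

## Appendix D: Training the Convolutional Network

In this appendix, constants depend only on $v,m,s,H,\delta,\epsilon$, and $C$ may change from line to line. The network has $O(L)$ parameters. We write $\mathcal N$ for their initial Gaussian law.

The loss (3) lies in $[0,\ln(1+1/\delta)]$ and is at most $-\ln p_\theta(\alpha|x)$. Its first two derivatives with respect to the logits are bounded. On a misclassified example it is at least $\ln(4/3)>1/4$.

### 1. Volume of the solutions

**Lemma 4.** *There is a constant $C_0$ such that every instance has a set $\mathcal B$ of parameters, with $\mathcal N(\mathcal B)\ge e^{-C_0L}$, on which every datum has loss at most $\epsilon/32$.*

*Proof.* In each layer, assign two channels to each of the $vm$ tuples $\mu$ used at that level. At a node, let $\hat e_a$ be the sum, over the tuples of the feature $a$, of the first channel minus the second. At an input position, let $\hat e$ be the one-hot encoding.

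Choose parameters $\theta^*$ that give the two channels of $\mu$ the pre-activations $t_\mu$ and $t_\mu-1$, where

$$t_\mu=2+3\sum_{i=1}^s\big(\hat e^{(i)}_{\mu_i}-1\big)$$

and $\hat e^{(i)}$ belongs to the $i$-th child. Give unused channels zero parameters. Let the logits be $B\hat e$, for a constant $B$ with $ve^{1-2B/3}\le\epsilon/32$. All entries of $\theta^*$ are bounded by a constant.

Let $\mathcal B$ be the cube of half-width $r=1/[3sH(4sH+1)]$ around $\theta^*$. Each coordinate falls in its interval with probability bounded below by a constant, so $\mathcal N(\mathcal B)\ge e^{-C_0L}$.

We claim that on $\mathcal B$, at every node, all activations are at most $4$ and $\hat e$ is within $1/(3s)$ of the one-hot encoding of the true feature, in the maximum norm.

Suppose this holds at the children. Then $t_\mu\in[1,3]$ for the true tuple and $t_\mu\le0$ for all others. Thus $\mathrm{ReLU}(t_\mu)-\mathrm{ReLU}(t_\mu-1)$ is exactly the indicator of the true tuple. Moving the parameters of the current layer within $\mathcal B$ changes each pre-activation by at most $r(4sH+1)=1/(3sH)$. Each $\hat e_a$ involves at most $H$ channels, so the claim follows by induction.

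The perturbation of the readout changes each logit by at most $4r\le1/2$. The correct logit therefore exceeds the others by at least $2B/3-1$, and the loss is at most $ve^{1-2B/3}$. ∎

### 2. Equilibrium of a reversible chain

Set $\beta=32\,[2C_0L+\ln(3/\epsilon)]/\epsilon$ and assume $P\ge\beta$. Let $V(\theta)$ be $\beta$ times the average training loss. Then $0\le V\le b$, where $b=\beta\ln(1+1/\delta)=O(L)$.

For $\lambda\in(0,1)$, put $\sigma^2=1-(1-\lambda)^2\le2\lambda$. Let $K_0$ be the kernel $\theta'=(1-\lambda)\theta+\sigma\xi$. It is reversible for $\mathcal N$, with eigenvalues $(1-\lambda)^i$ for $i\ge0$. Following the locally balanced construction of Ref. [19], define

$$K(\theta,d\theta')\propto e^{-V(\theta')/2}K_0(\theta,d\theta').$$

This kernel is reversible. Its stationary two-step law is

$$Z^{-1}e^{-[V(\theta)+V(\theta')]/2}\,\mathcal N(d\theta)K_0(\theta,d\theta'),\qquad e^{-b}\le Z\le1.\tag{D1}$$

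Let $\nu$ be its marginal. The density $d\nu/d\mathcal N$ lies between $e^{-b}/Z$ and $e^{-V/2}/Z$.

*Generalization.* Since $K_0$ has nonnegative spectrum, $\langle\mathbf 1_{\mathcal B},K_0\mathbf 1_{\mathcal B}\rangle\ge\mathcal N(\mathcal B)^2$. Lemma 4 therefore gives $Z\ge e^{-2C_0L-\beta\epsilon/32}$ for every training set.

Let $\mathcal E$ be the set of parameters with test error above $\epsilon$. For $\theta\in\mathcal E$, averaging over the training set gives

$$\mathbb E\,e^{-V(\theta)/2}\le\big[1-\epsilon\,(1-e^{-\beta/(8P)})\big]^P\le e^{-\beta\epsilon/16}.$$

For $P=\infty$ the final bound is immediate. It follows that

$$\mathbb E\,\nu(\mathcal E)\le e^{2C_0L-\beta\epsilon/32}=\epsilon/3.\tag{D2}$$

*Equilibration time.* We use the comparison argument of Ref. [20]. By Eq. (D1), the Dirichlet form of $K$ is at least $e^{-b}/Z$ times that of $K_0$. Variances under $\nu$ are at most $1/Z$ times those under $\mathcal N$. The spectral gap of $K$ is thus at least $\lambda e^{-b}$.

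The spectrum of $K$ is nonnegative, because

$$\langle f,Kf\rangle_\nu=Z^{-1}\big\langle fe^{-V/2},K_0(fe^{-V/2})\big\rangle_{\mathcal N}\ge0.$$

Since $d\mathcal N/d\nu\le e^b$, we obtain

$$\|\mathcal NK^T-\nu\|_{\rm TV}\le e^b\exp(-T\lambda e^{-b})\le\frac\epsilon3\quad\text{for}\quad T=\Big\lceil\frac{e^b\,[b+\ln(3/\epsilon)]}{\lambda}\Big\rceil.\tag{D3}$$

Note that $T\lambda\le d^C$, whatever the value of $\lambda$.

### 3. Variation of the gradient over one step

**Lemma 5.** *Let $\theta\sim\mathcal N$ and $\theta'\sim K_0(\theta,\cdot)$. For every datum,*

$$\mathbb E\,\|\nabla\mathcal L(\theta')-G(\theta)\|^2\le d^C\big(\lambda^{1/8}+R^{-2}\big).$$

*Proof.* Let $\theta_l$ denote the parameters of layer $l$, and set

$$\Pi=\prod_{l=1}^{L+1}\big(1+\|\theta_l\|+\|\theta'_l\|\big).$$

The factors are independent and have bounded moments, so each fixed moment of $\Pi$ is at most $d^C$. Also, $\mathbb E\|\theta-\theta'\|^p\le d^C\lambda^{p/2}$ for fixed $p$.

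As the patches do not overlap, layer $l$ acts on all positions together as an affine map whose linear part has norm at most $\|\theta_l\|$ and whose offset has norm at most $\sqrt d\,\|\theta_l\|$. Changing one layer at a time shows that each pre-activation changes by at most $d^C\Pi\|\theta-\theta'\|$ between $\theta$ and $\theta'$.

Now freeze the on/off pattern of the ReLUs. The logits become affine in each layer separately. Their first two derivatives are at most $d^C\Pi$ on the segment from $\theta$ to $\theta'$. Hence the true gradients at both endpoints have norm at most $d^C\Pi$. If the two endpoints have the same pattern, then

$$\|\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta)\|\le d^C\,\Pi^2\,\|\theta-\theta'\|.$$

This event contributes at most $d^C\lambda$ to the mean square difference.

Each pre-activation is its standard Gaussian bias plus an independent term. It therefore lies in $[-\lambda^{1/4},\lambda^{1/4}]$ with probability at most $\lambda^{1/4}$. By Markov's inequality, it changes by more than $\lambda^{1/4}$ with probability at most $d^C\lambda^{1/4}$. There are at most $Hd$ pre-activations, so the patterns differ with probability at most $d^C\lambda^{1/4}$. By the Cauchy–Schwarz inequality, this event contributes at most $d^C\lambda^{1/8}$.

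Finally, $\|\nabla\mathcal L(\theta)-G(\theta)\|^2\le\|\nabla\mathcal L(\theta)\|^4/R^2$, which has mean at most $d^C/R^2$. ∎

### 4. Comparison with gradient descent

Choose $\eta=\beta\sigma^2/2$ and $\tau=\sigma/\eta$, so that $1/\tau\le\beta$. One step of Eq. (2) is then a Gaussian kernel $K_{\rm GD}$ with covariance $\sigma^2I$. Its density with respect to $K_0(\theta,\cdot)$ is proportional to $e^{-\beta\hat g(\theta)\cdot\theta'/2}$.

The logarithmic Sobolev inequality [21] states that, for a Gaussian law $\omega$ with covariance $\sigma^2I$ and a law $\mu$ with locally Lipschitz log-density,

$$\mathrm{KL}(\mu\|\omega)\le\frac{\sigma^2}2\,\mathbb E_\mu\Big\|\nabla\ln\frac{d\mu}{d\omega}\Big\|^2.$$

Applied to one step, it gives

$$\mathrm{KL}\big(K(\theta,\cdot)\,\|\,K_{\rm GD}(\theta,\cdot)\big)\le\frac{\sigma^2}8\,\mathbb E_{\theta'\sim K(\theta,\cdot)}\|\nabla V(\theta')-\beta\hat g(\theta)\|^2.$$

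Start both chains from $\mathcal N$. Since $\mathcal N\le e^b\nu$, we have $\mathcal NK^t\le e^b\nu$ for all $t$. By Eq. (D1), two consecutive states of the chain $K$ then have density at most $e^{2b}$ with respect to $\mathcal N(d\theta)K_0(\theta,d\theta')$.

Apply the chain rule for relative entropy, Jensen's inequality over the training examples, and Lemma 5. The relative entropy between the two trajectories is at most

$$\tfrac14\,T\lambda\,\beta^2e^{2b}\,d^C\big(\lambda^{1/8}+R^{-2}\big)\le d^{C_1}\big(\lambda^{1/8}+R^{-2}\big),$$

where $C_1$ does not depend on $\lambda$, $R$, the instance or the training set.

Take $R=1/\lambda=d^{C_2}$ with $C_2$ large. By Pinsker's inequality, the two trajectories are within $\epsilon/3$ in total variation. Together with Eqs. (D2) and (D3), this shows that the output of Eq. (2) lies in $\mathcal E$ with probability at most $\epsilon$.

The argument requires $P\ge\beta=O(\ln d)$, and $T$, $R$ and $1/\tau$ are at most a fixed power of $d$. This proves Theorem 4. ∎
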